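\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Regularization by regime switching: an infinite horizon stochastic
maximum principle at small discount rates and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted optimal control of regime switching diffusions whose Brownian noise may be
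degenerate or absent. The data are bounded and twice differentiable, the control acts on the drift
and takes values in a compact set, and the Markov chain is irreducible. We show that
\emph{the switching itself} can replace the usual large discount condition.
First, a gradient estimate for the Hamilton--Jacobi--Bellman system is proved above a threshold
that involves only the characteristic directions of each regime. Then, above this threshold,
every optimal control is shown to satisfy the stochastic maximum principle in normal form with
a \emph{bounded} adjoint process. If the regimes have no common characteristic direction,
uniformly in the state, and the switching is fast enough, this holds for \emph{every} positive
discount rate. Three results on production planning follow. For one product, under a compactness
condition on the critical inventory levels, we find the \emph{exact} range of discount rates at every
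switching speed. For several products with additive switching and additive noise, we find a sharp
rank condition. For periodic dynamics without Brownian noise and a smooth strongly convex
control set, fast switching between \emph{two} regimes generically suffices in every dimension.
\end{abstract}

\section{Introduction}

A regime switching model has two sources of randomness, a Brownian motion and a finite-state
Markov chain. In optimal control the chain is usually a complication to be accommodated:
a result for diffusions is extended under hypotheses imposed regime by regime.
Ding et al.\ \cite{DLLZ} recently obtained in this way a sufficient stochastic maximum principle
(SMP for short) on an infinite horizon. They require the discount rate $r$ to exceed a constant
built from the growth rates of the linearized dynamics, over all states, all directions and all regimes.
The generator of the chain plays no part in this condition. Since discount rates in applications are
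a few percent, the condition excludes even mild local instability. We ask whether the chain can do
the work of the discount.

Some restriction is unavoidable. On an infinite horizon the maximum principle may be abnormal
and the transversality condition may fail; see Halkin \cite{Halkin}. The classical remedy is a dominating
discount (see Aseev and Kryazhimskii \cite{AK} and Cannarsa and Frankowska \cite{CF}).
For diffusions, Maslowski and Veverka \cite{MV} and Orrieri and Veverka \cite{OV} use a large
discount, Haadem et al.\ \cite{HOP} assume a transversality condition, and Orrieri et al.\ \cite{OTV}
use dissipativity to treat the ergodic cost. The issue behind these hypotheses is the Lipschitz
continuity of the value function. For weakly coupled Hamilton--Jacobi--Bellman (HJB for short)
systems that are not uniformly elliptic, regularity at small discount rates has been obtained from
coercivity of the individual Hamiltonians (see Camilli et al.\ \cite{CLLN}, Mitake and Tran \cite{MT},
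and Ley and Nguyen \cite{LN}) or from nonexpansive dynamics (see Goreac \cite{Goreac}).

For \emph{uncontrolled} systems, switching is known to have a smoothing effect.
Under H\"ormander-type conditions, Bakhtin and Hurth \cite{BH} and Bena\"im et al.\ \cite{BLMZ}
proved that randomly switched vector fields have invariant densities. Bena\"im and Tough \cite{BT},
whose work is the closest to ours, proved that these densities are regular when the switching is fast.
These are linear results, and they use the smooth dependence of a trajectory on its switching times.
An optimal control depends on the switching times in a merely measurable way, and it may act
to cancel the switching. A different mechanism is therefore needed.

Production planning gives a natural test. In the model of Fleming et al.\ \cite{FSS}, demand is
a Markov chain and there is no Brownian noise. In \cite{DLLZ}, both noises are present. In both models
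the drift does not depend on the inventory, so perturbations do not grow. This changes once demand
or stock growth depends on the inventory level, and with limited capacity the producer may be
unable to correct a perturbation.

Throughout, the data are bounded and $C^2$ in the state, and the diffusion coefficient is not
controlled. The chain has generator $sQ$, where $Q$ is irreducible and $s>0$ is the
\emph{switching speed}. Our results are as follows.

(\romannumeral1) We prove that the value function is Lipschitz when $r$ exceeds a threshold $\rho(s)$.
The threshold involves only the \emph{characteristic} directions of each regime, in which there is no
Brownian noise and the smallest available velocity is zero. As $s\to\infty$, only directions
that are characteristic for \emph{all regimes at once} matter
(Theorems \ref{thm:gradient} and \ref{thm:fast}).

(\romannumeral2) For $r>\rho(s)$, every optimal control satisfies the SMP in normal form with a bounded
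adjoint process (Theorem \ref{thm:SMP}). If there is no common characteristic direction, uniformly in the
state, then all sufficiently high speeds work for every $r>0$ and every cost (Corollary \ref{cor:all}).
No single regime needs to be elliptic, coercive or stable. For periodic systems that also satisfy
an accessibility condition, the bound is uniform in $r$ and the ergodic HJB system has
a Lipschitz solution (Theorem \ref{thm:ergodic}).

(\romannumeral3) For production planning with one product, under a compactness condition, the threshold
is exact at every speed and is given by a Perron eigenvalue (Theorem \ref{thm:one}). For several products
with additive switching and additive noise, a rank condition decides whether fast switching
regularizes every nonlinear drift (Theorem \ref{thm:rank}). For periodic dynamics without Brownian
noise and a smooth strongly convex control set, two regimes generically suffice, whatever the number
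of products (Theorem \ref{thm:generic}). The last statement is false for one regime.

The main observation is that each equation of the HJB system acts as an arbitrarily strong damping
on large gradients outside its own characteristic cone, and that the coupling shares this damping
among the regimes. The tools are classical. The estimate is of Bernstein type, and its auxiliary terms
are analytic counterparts of the changes of measure and of time in Krylov's quasiderivatives
\cite{Krylov}. The averaging uses a perturbed test function as in Evans \cite{Evans}.
Testing a metric only on a cone of directions recalls control contraction metrics \cite{MS}, and the absence
of common characteristics recalls the Shizuta--Kawashima condition \cite{SK}. The passage from
a Lipschitz bound to an adjoint bound combines Ekeland's principle \cite{Ekeland} with the auxiliary
control of Clarke and Vinter \cite{CV}.

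Section \ref{sec:PF} states the problem, and Section \ref{sec:HJB} proves the gradient estimates.
The maximum principle is derived in Section \ref{sec:SMP} and applied to production planning in
Section \ref{sec:PP}. Section \ref{sec:end} lists what remains open. Two lemmas are proved in the appendices.

\section{Problem formulation}\label{sec:PF}

Let $(\Omega,\mathcal{F},\mathbb{F},\mathbb{P})$ be a filtered probability space satisfying the usual
conditions, with $\mathcal F_0$ trivial. It carries a $d$-dimensional $\mathbb F$-Brownian motion $W$
and an independent $\mathbb F$-Markov chain $\alpha$ on $\M=\{1,\ldots,m\}$ with generator $sQ$.
Here $s>0$, and $Q=(q_{ij})$ is irreducible with invariant distribution $\pi$. The filtration may be
larger than that of $(W,\alpha)$, so optimal controls in the weak formulation are covered.
We write $(Q\varphi)_i=\sum_jq_{ij}\varphi_j$.

Let $U$ be a compact metric space, and let $\mathcal U_{ad}$ be the set of progressively measurable
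$U$-valued processes. The state equation is
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX_t&=b(X_t,\alpha_t,u_t)dt+\sigma(X_t,\alpha_t)dW_t,\quad t\geq0,\\
X_0&=x\in\R^n,\quad \alpha_0=i\in\M,
\end{aligned}
\right.
\end{equation}
where $\sigma$ has columns $\sigma_1,\ldots,\sigma_d$. For $r>0$, the cost and the value function are
$$
J(x,i;u)=\E\int_0^\infty e^{-rt}f(X_t,\alpha_t,u_t)dt,\qquad
v(x,i)=\inf_{u\in\mathcal U_{ad}}J(x,i;u).
$$
We use two assumptions.

(H1) The functions $b$ and $\sigma$ are bounded and of class $C^2$ in $x$, with bounded first and
second derivatives. The functions $b$ and $b_x$ are uniformly continuous in $(x,u)$.

(H2) The real-valued function $f$ has the properties required of $b$ in (H1).

The case $\sigma\equiv0$ is allowed. We put $\|f\|=\sup|f|+\sup|f_x|$ and
$\osc v=\sup v-\inf v$, the extrema being taken over all variables, including the regime.
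\emph{Periodic} means $2\pi$-periodic in each coordinate of $x$, and $\mathbb T^n$ is the
corresponding torus. Since $\sigma$ is not controlled, we take as Hamiltonian
$$
H(x,i,u,y)=\langle b(x,i,u),y\rangle+f(x,i,u),\qquad H_*(x,i,y)=\min_{u\in U}H(x,i,u,y).
$$

\begin{definition}\label{def:SMP}
A control $u$ with state $X$ satisfies the maximum principle if there are an adapted c\`adl\`ag
process $Y$, a progressively measurable process $Z$ with locally square integrable paths, and
a local martingale $N$ with $N_0=0$ and $[N,W]=0$, such that
\begin{equation}\label{adjoint}
dY_t=-\Big[b_x^\top Y_t+\sum_{k=1}^d\sigma_{k,x}^\top Z^k_t+f_x-rY_t\Big]dt
+\sum_{k=1}^dZ_t^kdW_t^k+dN_t,\quad t\geq0,
\end{equation}
with coefficients evaluated at $(X_t,\alpha_t,u_t)$, and
\begin{equation}\label{minimum}
H(X_t,\alpha_t,u_t,Y_t)=H_*(X_t,\alpha_t,Y_t),\quad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
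The system \eqref{state} is called regular at $(r,s)$ if, for every $f$ satisfying (H2),
the value function is Lipschitz in $x$ and every optimal control, from every initial condition,
satisfies the maximum principle with a bounded $Y$.
\end{definition}

This is the normal form of the principle, since the multiplier of the cost is $1$. In the natural
filtration, $N$ is an integral with respect to the compensated jumps of $\alpha$, and \eqref{adjoint}
is the adjoint equation of \cite{DLLZ}.

\section{Gradient estimates for HJB systems with Markov chains}\label{sec:HJB}

\subsection{Characteristic directions and two thresholds}

Let $\widetilde b=b-\frac12\sum_k\sigma_{k,x}\sigma_k$ be the Stratonovich drift, and set
$$
h(x,i,p)=\min_{u\in U}\langle\widetilde b(x,i,u),p\rangle,
$$
$$
\chi(x,i,u,p)=|\sigma(x,i)^\top p|+|h(x,i,p)|+|\langle\widetilde b(x,i,u),p\rangle|.
$$
A vector $p\neq0$ is \emph{characteristic} for regime $i$ at $x$ if $\sigma(x,i)^\top p=0$ and
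$h(x,i,p)=0$. Equivalently, $\chi(x,i,u,p)=0$ for some $u$.

We measure the adjoint variable by a \emph{gauge}. This is a function $F(x,p)$ that is positively
homogeneous of degree two in $p$ and smooth for $p\ne0$, has each derivative bounded on $\{|p|=1\}$,
and satisfies $F_{pp}\geq cI$ for some $c>0$. Thus $F$ is strongly convex in $p$ and comparable to $|p|^2$.
For $z=(z_1,\ldots,z_d)\in(\R^n)^d$, put
\begin{align*}
\A F&=\langle F_x,b\rangle-\Big\langle F_p,\,b_x^\top p+\sum_{k=1}^d\sigma_{k,x}^\top z_k\Big\rangle
+\frac12\sum_{k=1}^dD^2F[(\sigma_k,z_k)],\\
T_kF&=\langle F_x,\sigma_k\rangle+\langle F_p,z_k\rangle,
\end{align*}
where $D^2F[\cdot]$ is the quadratic form of the Hessian in $(x,p)$. These are the drift and the
volatilities of $F(X,Y)$ when $Y$ solves \eqref{adjoint} with $f$, $r$ and $N$ equal to zero. Define
$$
\gamma_F(x,i,u,p)=-\frac1{2F}\min\{\A F:\ z\in(\R^n)^d,\ T_1F=\cdots=T_dF=0\}.
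$$
Here a strongly convex quadratic function of $z$ is minimized under affine constraints whose gradients
have length $|F_p|\geq c|p|$. The minimizer $z^*$ therefore satisfies $|z^*|\leq C|p|$, and the Lagrange
multipliers are bounded. Expanding at $z^*$ gives, with a new $c>0$,
\begin{equation}\label{lagrange}
\A F\geq-2\gamma_FF+c|z-z^*|^2-C\sum_{k=1}^d|T_kF|\qquad\text{for all }z.
\end{equation}
Since $z^*$ and the multipliers solve a uniformly nonsingular linear system, $\gamma_F$ is bounded and
Lipschitz in $(x,p)$ on $\{|p|=1\}$, and it is a locally Lipschitz function of the 2-jet of $F$.

For a family $\mathbf F=(F^1,\ldots,F^m)$ of gauges, the contribution of the jumps is
$$
\kappa_{\mathbf F}(x,i,p)=\frac1{2F^i(x,p)}\sum_{j\ne i}q_{ij}
\max\big\{\langle F^i_p(x,p),p'-p\rangle:\ F^j(x,p')\leq F^i(x,p)\big\}.
$$
It is bounded. Both $\gamma_F$ and $\kappa_{\mathbf F}$ are homogeneous of degree zero in $p$.

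\begin{definition}
With $\sup\emptyset=-\infty$, and with the suprema taken over all the variables displayed, set
\begin{align*}
\rho(s)&=\inf_{\mathbf F,\,\delta>0}\ \sup\big\{\gamma_{F^i}(x,i,u,p)+s\kappa_{\mathbf F}(x,i,p):\
|p|=1,\ \chi(x,i,u,p)\leq\delta\big\},\\
\rho_\infty&=\inf_{F,\,\delta>0}\ \sup\Big\{\sum_{i}\pi_i\gamma_F(x,i,u_i,p):\
|p|=1,\ \max_i\chi(x,i,u_i,p)\leq\delta\Big\}.
\end{align*}
\end{definition}

\begin{remark}
For $F^i=|p|^2$ we have $\kappa_{\mathbf F}=0$ and
$\gamma_{F^i}\leq\langle b_xp,p\rangle+\frac12\sum_k|\sigma_{k,x}p|^2$ on $\{|p|=1\}$.
In the notation of \cite{DLLZ}, this gives $\rho(s)\leq\lambda_b+\kappa_\Sigma/2$.
So the discount condition (H6) of that paper implies $r>\rho(s)$.
\end{remark}

\subsection{The estimate at a given switching speed}

We first regularize the HJB system. For $\varepsilon\in(0,1)$, add the columns
$\sigma_{d+k}=\varepsilon e_k$, $k=1,\ldots,n$. Choose a finite set $U_\varepsilon\subset U$ such that
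every $u\in U$ has some $u'\in U_\varepsilon$ with
$$
|b(x,i,u)-b(x,i,u')|+|f(x,i,u)-f(x,i,u')|\leq\varepsilon/2\quad\text{for all }(x,i).
$$
Choose $\tau>0$ with $\tau\log|U_\varepsilon|\leq\varepsilon/2$, and put
$$
H^\varepsilon(x,i,p)=-\tau\log\Big(\frac1{|U_\varepsilon|}\sum_{u\in U_\varepsilon}e^{-H(x,i,u,p)/\tau}\Big).
$$
Let $\mu=\mu_{x,i,p}$ be the probability on $U_\varepsilon$ proportional to $e^{-H/\tau}$. Then
$H^\varepsilon_p=\int b\,d\mu$ and $H^\varepsilon_x=\int(b_x^\top p+f_x)d\mu$. The difference
$H^\varepsilon-\int Hd\mu$ is $\tau$ times a relative entropy, so
\begin{equation}\label{softmin}
H_*\leq\int H\,d\mu\leq H^\varepsilon\leq H_*+\varepsilon(1+|p|).
\end{equation}
The regularized system is
\begin{equation}\label{HJB}
rv^\varepsilon_i=\frac12\sum_{k=1}^{d+n}\langle D^2v^\varepsilon_i\,\sigma_k,\sigma_k\rangle
+H^\varepsilon(x,i,\nabla v_i^\varepsilon)+s(Qv^\varepsilon)_i,\quad x\in\R^n,\ i\in\M.
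\end{equation}
Let $\mathbb L^2$ be the space of progressively measurable $\R^n$-valued processes with
$\|\zeta\|_2^2=\E\int_0^\infty e^{-rt}|\zeta_t|^2dt<\infty$. For $\zeta\in\mathbb L^2$, let
$X^{u,\zeta}$ solve \eqref{state} with $b+\zeta_t$ in place of $b$.

\begin{lemma}\label{lem:approx}
Let Assumptions (H1)-(H2) hold.

{\rm(\romannumeral1)} The system \eqref{HJB} obeys the comparison principle for bounded classical sub-
and supersolutions. It has a unique bounded solution $v^\varepsilon$, which is of class $C^3$, has bounded
first and second derivatives, and satisfies $r|v^\varepsilon|\leq\sup|f|$.

{\rm(\romannumeral2)} If $\limsup_{\varepsilon\to0}\sup|\nabla v^\varepsilon|\leq L<\infty$, then
$v^\varepsilon\to v$ uniformly. Moreover, for $u\in\mathcal U_{ad}$, $\zeta\in\mathbb L^2$ and $T>0$,
\begin{equation}\label{calm}
v(x,i)\leq\E\Big[\int_0^Te^{-rt}\big(f(X^{u,\zeta}_t,\alpha_t,u_t)+L|\zeta_t|\big)dt
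+e^{-rT}v(X_T^{u,\zeta},\alpha_T)\Big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:approx}.
\end{proof}

\begin{theorem}\label{thm:gradient}
Let Assumption (H1) hold and let $r_0>\rho(s)$ be a real number. There are $C,\varepsilon_0>0$,
depending only on $b,\sigma,sQ$ and $r_0$, such that
$$
\sup|\nabla v^\varepsilon|\leq C\big(\osc v^\varepsilon+\|f\|+\varepsilon\big)
$$
for every $f$ satisfying (H2), every positive $r\geq r_0$ and every $\varepsilon\leq\varepsilon_0$.
\end{theorem}
\begin{proof}
By the definition of $\rho(s)$ and the boundedness of $\gamma$ and $\kappa$, there are a family
$\mathbf F$ and constants $\eta,K>0$ such that
\begin{equation}\label{penalty}
\gamma_{F^i}+s\kappa_{\mathbf F}\leq r_0-\eta+K\chi^2/|p|^2\qquad\text{for all }x,i,u\text{ and }p\neq0.
\end{equation}
Put $M=\osc v^\varepsilon+\|f\|+\varepsilon$ and $w=v^\varepsilon-\inf v^\varepsilon$.
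In regime $i$, for $1\leq k,l\leq d+n$, write
$$
p=p_i=\nabla v_i^\varepsilon,\qquad z_k=D^2v_i^\varepsilon\,\sigma_k,\qquad
\xi_k=\langle\sigma_k,p\rangle,\qquad \Theta_{kl}=\langle\sigma_k,\nabla\xi_l\rangle.
$$
With constants $A,B\geq1$ to be chosen, consider the bounded function
$$
\Phi_i(x)=F^i(x,p_i(x))+A|\xi(x,i)|^2+Bw_i(x)^2.
$$
Let $0<\nu\leq M^2$, and let $(x,i)$ maximize $\Phi_i(x)-\nu\log(1+|x|^2)$ over $\R^n\times\M$.
It suffices to show that $|p|\leq CM$ at this point. Indeed, letting $\nu\to0$ then gives
$\sup\Phi\leq CM^2$, which is the assertion. We may thus assume that $|p|\geq M$.

Below, $C$ is independent of $A$ and $B$, and $C_A$ is independent of $B$. The symbol $\cE$ denotes
a quantity of the form $C_{A,B}(M|p|+\varepsilon|p|^2)$. None of these constants depends on
$r,f,\varepsilon$ or $\nu$. With $\mu=\mu_{x,i,p}$, let
$$
\cL\varphi=\frac12\sum_{k=1}^{d+n}\langle D^2\varphi\,\sigma_k,\sigma_k\rangle
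+\Big\langle\int b\,d\mu,\nabla\varphi\Big\rangle.
$$
At the maximum point we have
\begin{equation}\label{maxpoint}
|\nabla\Phi_i|\leq\cE,\qquad\cL\Phi_i\leq\cE,\qquad\Phi_j\leq\Phi_i\quad\text{for all }j.
\end{equation}

\emph{Step 1: the gauge term.} Differentiating \eqref{HJB} gives
\begin{equation}\label{Lp}
\cL p=rp-\sum_{k=1}^d\sigma_{k,x}^\top z_k-\int(b_x^\top p+f_x)d\mu-s\sum_{j\ne i}q_{ij}(p_j-p).
\end{equation}
By the chain rule and the identity $\langle F^i_p,p\rangle=2F^i$,
\begin{equation}\label{chain}
\begin{aligned}
\cL[F^i(x,p)]={}&\int\A F^i\,d\mu+\frac12\sum_{k>d}D^2F^i[(\sigma_k,z_k)]+2rF^i\\
&-\Big\langle F^i_p,\int f_x\,d\mu\Big\rangle-s\sum_{j\ne i}q_{ij}\langle F_p^i,p_j-p\rangle.
\end{aligned}
\end{equation}
The sum over $k>d$ is at least $c\sum_{k>d}|z_k|^2-C\varepsilon^2|p|^2$. Next,
$$
T_kF^i=\langle\sigma_k,\nabla\Phi_i\rangle-2A\sum_l\xi_l\Theta_{kl}-2Bw_i\xi_k,
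$$
so $|T_kF^i|\leq2A|\xi||\Theta|+\cE$. By \eqref{maxpoint},
$F^j(x,p_j)\leq F^i(x,p)+A|\xi|^2+BM^2$. Shrinking $p_j$ radially if necessary, we find $p_j'$ with
$$
F^j(x,p'_j)\leq F^i(x,p),\qquad|p_j-p_j'|\leq C(A|\xi|^2+BM^2)/|p|.
$$
Consequently,
\begin{equation}\label{jumps}
\sum_{j\ne i}q_{ij}\langle F_p^i,p_j-p\rangle\leq2\kappa_{\mathbf F}F^i+CA|\xi|^2+\cE,
\qquad|p_j|\leq C_A|p|+CBM.
\end{equation}
We insert these bounds and \eqref{lagrange} into \eqref{chain}, and use \eqref{penalty} and $r\geq r_0$.
The positive terms that remain are $2\eta F^i$, $c\sum_{k\leq d}|z_k-z_k^*|^2$ and $c\sum_{k>d}|z_k|^2$.
Since $|z^*|\leq C|p|$, there is $c_1>0$, independent of $A$ and $B$, such that
\begin{equation}\label{step1}
\cL[F^i(x,p)]\geq c_1(|p|^2+|z|^2)-C\int\chi^2d\mu-CA|\xi|(|\Theta|+|\xi|)-\cE.
\end{equation}
From now on $z$ includes all $d+n$ vectors $z_k$.

\emph{Step 2: the equation controls $\chi$.} We have
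$\Theta_{kk}=\langle D^2v_i^\varepsilon\sigma_k,\sigma_k\rangle+\langle\sigma_{k,x}\sigma_k,p\rangle$.
So the undifferentiated equation \eqref{HJB} reads
$$
\frac12\operatorname{tr}\Theta+\Big[H^\varepsilon-\frac12\sum_{k=1}^d\langle\sigma_{k,x}\sigma_k,p\rangle\Big]
=rv_i^\varepsilon-s(Qv^\varepsilon)_i.
$$
The right-hand side has modulus at most $CM$. By \eqref{softmin}, the bracket differs from $h=h(x,i,p)$
by at most $M+\varepsilon|p|$. Hence $h^2\leq C|\Theta|^2+\cE$. Furthermore,
$0\leq\langle\widetilde b,p\rangle-h\leq C|p|$, and \eqref{softmin} gives
$\int(\langle\widetilde b,p\rangle-h)d\mu\leq2M+\varepsilon|p|$. Therefore
\begin{equation}\label{step2}
\int\chi^2d\mu\leq C(|\xi|^2+|\Theta|^2)+\cE.
\end{equation}

\emph{Step 3: the two auxiliary terms.} We have
$$
\cL|\xi|^2=|\Theta|^2+2\langle\xi,\cL\xi\rangle,\qquad
\cL\xi_k=\langle\sigma_k,\cL p\rangle+\langle\cL\sigma_k,p\rangle+\sum_l\langle\sigma_{k,x}\sigma_l,z_l\rangle.
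$$
Using \eqref{Lp} and \eqref{jumps}, and discarding the term $2r|\xi|^2\geq0$, we get
\begin{equation}\label{step3}
\cL|\xi|^2\geq|\Theta|^2-C_A|\xi|(|p|+|z|)-\cE.
\end{equation}
By \eqref{HJB} and \eqref{softmin}, $|\cL w_i|\leq CM+\varepsilon|p|$. Since $0\leq w_i\leq M$,
\begin{equation}\label{step4}
\cL w_i^2=|\xi|^2+2w_i\cL w_i\geq|\xi|^2-\cE.
\end{equation}

\emph{Step 4: the choice of $A$ and $B$.} From \eqref{maxpoint} and \eqref{step1}--\eqref{step4},
$$
\cE\geq c_1(|p|^2+|z|^2)+(A-C)|\Theta|^2+(B-C_A)|\xi|^2-C_A|\xi|(|p|+|z|+|\Theta|).
$$
Take $A=C+1$. By Young's inequality, the right-hand side is at least $c_1|p|^2/2$ once $B$ is large.
With $A$ and $B$ fixed, this says that $|p|^2\leq C_{A,B}(M|p|+\varepsilon|p|^2)$. For small
$\varepsilon$ we obtain $|p|\leq2C_{A,B}M$, as required.
\end{proof}

\subsection{Fast switching}

The threshold $\rho(s)$ involves the union of the characteristic cones of the regimes.
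Fast switching replaces the union by the intersection.

\begin{theorem}\label{thm:fast}
Let Assumption (H1) hold. Then $\limsup_{s\to\infty}\rho(s)\leq\rho_\infty$.
\end{theorem}
\begin{proof}
Fix $r_0>\rho_\infty$ and $\eta>0$. Choose $F$ and $\delta$ for which the supremum in the definition
of $\rho_\infty$ is at most $r_0$. On $\{|p|=1\}$, put
$$
\Xi_i(x,p)=\max_{u\in U}\big[\gamma_F(x,i,u,p)-K\chi(x,i,u,p)\big],
$$
where $K>0$ satisfies $\sup\gamma_F-K\delta\min_i\pi_i\leq r_0$. Then $\sum_i\pi_i\Xi_i\leq r_0$
everywhere. Indeed, if all the maximizers $u_i$ satisfy $\chi\leq\delta$, this follows from the choice
of $F$, and otherwise from the choice of $K$.

Each $\Xi_i$ is bounded and Lipschitz. Choose smooth $\widetilde\Xi_i$ with bounded derivatives and
$|\widetilde\Xi_i-\Xi_i|\leq\eta$, and extend it to be homogeneous of degree zero in $p$.
Since $Q$ is irreducible, its range consists of the vectors with zero $\pi$-mean. Applying a fixed
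right inverse of $Q$ at each $(x,p)$, we obtain smooth $\psi_i(x,p)$ with
$$
(Q\psi)_i=\widetilde\Xi_i-\sum_j\pi_j\widetilde\Xi_j.
$$
Set $F^i=(1+2\psi_i/s)F$. For large $s$ these are gauges, with a convexity constant independent of $s$,
and $\gamma_{F^i}=\gamma_F+O(1/s)$ uniformly.

Let $|p|=1$ and $F^j(x,p')\leq F^i(x,p)$. Strong convexity gives
$$
F^i(x,p)\geq F^j(x,p)+\langle F_p^j(x,p),p'-p\rangle+c|p'-p|^2.
$$
Since $|F_p^i-F_p^j|\leq C/s$ at $(x,p)$, it follows that
$$
\langle F_p^i,p'-p\rangle\leq\frac{2F(\psi_i-\psi_j)}s+\frac Cs|p'-p|-c|p'-p|^2
\leq\frac{2F(\psi_i-\psi_j)}s+\frac{C^2}{4cs^2}.
$$
Thus $s\kappa_{\mathbf F}\leq-(Q\psi)_i+O(1/s)$, and
$$
\gamma_{F^i}+s\kappa_{\mathbf F}\leq\gamma_F-\Xi_i+r_0+2\eta+O(1/s)\leq K\chi+r_0+2\eta+O(1/s).
$$
Letting the parameter $\delta$ in the definition of $\rho(s)$ tend to zero, we get
$\rho(s)\leq r_0+2\eta+O(1/s)$. The theorem follows.
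\end{proof}

\section{Necessary stochastic maximum principle}\label{sec:SMP}

We now turn the gradient estimate into a maximum principle. The link is \eqref{calm}, which says that
it never pays to displace the state at the price $L$ per unit of distance.

\begin{theorem}\label{thm:SMP}
Let Assumptions (H1)-(H2) hold, let $r_0>\rho(s)$, and let $r\geq r_0$ be positive. With the constant $C$ of
Theorem \ref{thm:gradient}, put
$$
L=C(\osc v+\|f\|)\leq C(1+2/r)\|f\|.
$$
Then $v(\cdot,i)$ is $L$-Lipschitz for each $i$. Every optimal control $u^*$, from any initial condition,
satisfies the maximum principle with $|Y_t|\leq L$ for all $t\geq0$, a.s. In addition,
\begin{equation}\label{transversality}
\E\int_0^\infty e^{-rt}\big(|Z_t|^2dt+d[N]_t\big)<\infty,\qquad
\lim_{T\to\infty}\E\big[e^{-rT}|\langle X_T,Y_T\rangle|\big]=0
\end{equation}
for the state $X$ of any admissible control.
\end{theorem}
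\begin{proof}
Since $\osc v^\varepsilon\leq2\sup|f|/r$, Theorem \ref{thm:gradient} bounds $\nabla v^\varepsilon$
uniformly for small $\varepsilon$. By Lemma \ref{lem:approx}, $v^\varepsilon\to v$ uniformly, and so
$\limsup_{\varepsilon\to0}\sup|\nabla v^\varepsilon|\leq L$. Hence $v$ is $L$-Lipschitz and \eqref{calm} holds.

\emph{Step 1: a nearby problem with a finite horizon.} Equip $\mathcal U_{ad}\times\mathbb L^2$
with the complete metric
$$
D\big((u,\zeta),(u',\zeta')\big)=\E\int_0^\infty e^{-rt}1_{\{u_t\neq u_t'\}}dt+\|\zeta-\zeta'\|_2.
$$
The functional
$$
J_T(u,\zeta)=\E\int_0^Te^{-rt}\big(f(X_t^{u,\zeta},\alpha_t,u_t)+L|\zeta_t|\big)dt
$$
is continuous. By \eqref{calm} and the optimality of $u^*$,
$$
J_T(u^*,0)\leq\inf J_T+\epsilon_T^2,\qquad\text{where }\epsilon_T^2=2e^{-rT}(1+\sup|f|)/r.
$$
Ekeland's principle \cite{Ekeland} provides $(u^T,\zeta^T)$, at distance at most $\epsilon_T$ from $(u^*,0)$,
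that minimizes $J_T+\epsilon_TD(\cdot,(u^T,\zeta^T))$. Let $X^T$ be its state. Let $(Y^T,Z^T,N^T)$ be
the square integrable solution on $[0,T]$ of the linear equation \eqref{adjoint} along $(X^T,u^T)$,
with $Y_T^T=0$. We set $Y^T=0$ after time $T$.

\emph{Step 2: variations.} Write $H^T_t(a)=H(X_t^T,\alpha_t,a,Y_t^T)$ and $\Delta=X^{u,\zeta}-X^T$.
It\^o's formula for $e^{-rt}\langle\Delta_t,Y_t^T\rangle$ and Taylor's formula give
\begin{align*}
J_T(u,\zeta)-J_T(u^T,\zeta^T)\leq{}&\E\int_0^Te^{-rt}\big[H_t^T(u_t)-H_t^T(u_t^T)\big]dt\\
&+\E\int_0^Te^{-rt}\big[\langle\zeta_t-\zeta_t^T,Y_t^T\rangle+L|\zeta_t-\zeta_t^T|\big]dt\\
&+C\,\E\int_0^T(1+|Y^T_t|+|Z^T_t|)\big(|\Delta_t|^2+1_{\{u_t\ne u^T_t\}}|\Delta_t|\big)dt.
\end{align*}
We use two variations. The first replaces $u^T$ by a point $a\in U$ on $[t,t+\eta]\times G$, where
$G\in\mathcal F_t$. The second replaces $\zeta^T$ by $\zeta^T+\eta\phi$, where $\phi\in\mathbb L^2$ is bounded.
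Neither changes the diffusion coefficient, so $\E\sup_{t\leq T}|\Delta_t|^4\leq C_T\eta^4$, and the
last term above is $o(\eta)$. Letting $\eta\to0$ at Lebesgue points $t$, the first variation gives,
for each $a\in U$,
\begin{equation}\label{nearmin}
H_t^T(u_t^T)\leq H_t^T(a)+\epsilon_T\qquad\text{a.e. on }[0,T]\times\Omega.
\end{equation}
The second gives
$\E\int_0^Te^{-rt}(\langle\phi_t,Y^T_t\rangle+L|\phi_t|)dt\geq-\epsilon_T\|\phi\|_2$, and this extends
to all $\phi\in\mathbb L^2$. Taking $\phi=-(|Y^T|-L)^+Y^T/|Y^T|$, we find
\begin{equation}\label{nearbound}
\big\|(|Y^T|-L)^+\big\|_2\leq\epsilon_T.
\end{equation}

\emph{Step 3: the limit $T\to\infty$.} Fix $S>0$ and let $T>S+1$. By \eqref{nearbound}, there is a time
$t\in[S,S+1]$ at which $\E|Y_t^T|^2$ is bounded by a constant independent of $T$. The standard energy
estimate for \eqref{adjoint} then bounds $Y_0^T$, $(Y^T,Z^T)$ in $L^2([0,S]\times\Omega)$, and $N_S^T$
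in $L^2(\Omega)$. Along a diagonal sequence, these converge weakly for every integer $S$.

On $[0,S]$, the state $X^T$ converges in $L^2$ to the optimal state, and $u^T=u^*$ outside a set whose
measure tends to zero. So the coefficients in \eqref{adjoint} and \eqref{nearmin} converge boundedly
in measure. Both relations are affine in the adjoint variables. We may therefore pass to the weak limit in
the integral form of \eqref{adjoint}, and in \eqref{nearmin} for $a$ in a countable dense set.
Orthogonality to $W$ is preserved under weak limits. This yields \eqref{adjoint} and \eqref{minimum}
along $u^*$. By \eqref{nearbound} and convexity, $|Y|\leq L$ a.e., hence for all $t$ by right continuity.

Finally, It\^o's formula for $e^{-rt}|Y_t|^2$ and Young's inequality give the first assertion in
\eqref{transversality}. The second holds because $\E|X_T|\leq|x|+C(1+T)$.
\end{proof}

\begin{corollary}\label{cor:all}
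Let Assumption (H1) hold. If $\rho_\infty<0$, there is $s_0$ such that the system is regular at $(r,s)$
for all $s\geq s_0$ and all $r>0$. This is the case if
\begin{equation}\label{nocommon}
\inf_{x\in\R^n,\ |p|=1}\ \sum_{i\in\M}\big(|\sigma(x,i)^\top p|+|h(x,i,p)|\big)>0.
\end{equation}
If $b,\sigma$ are periodic and $m\geq2n$, then \eqref{nocommon} holds for the drift $b(x,i,u)-\theta(i)$
for almost every $(\theta(1),\ldots,\theta(m))\in(\R^n)^m$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:fast}, $\rho(s)<0$ for large $s$, and Theorem \ref{thm:SMP} applies with $r_0=0$.
Under \eqref{nocommon}, the set in the definition of $\rho_\infty$ is empty for small $\delta$, so
$\rho_\infty=-\infty$.

For the last assertion, suppose that \eqref{nocommon} fails for $b-\theta$. By compactness,
$\theta(i)=h(x,i,p)p+w_i$ for all $i$, for some $x$, some unit vector $p$ and some $w_i\perp p$.
Such $\theta$ lie in a locally Lipschitz image of a manifold of dimension $2n-1+m(n-1)<mn$,
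which is a null set.
\end{proof}

\begin{remark}
When $\sigma\equiv0$, condition \eqref{nocommon} says that $\sum_i|H_*(x,i,p)|\to\infty$ as $|p|\to\infty$,
uniformly in $x$. The Hamiltonians need only be coercive collectively. The speed $s_0$ depends neither
on the cost nor on the discount rate.
\end{remark}

The bound $L$ may grow like $1/r$. On the torus, accessibility prevents this. We write $v_r$ for the
value function with discount rate $r$.

\begin{theorem}\label{thm:ergodic}
Let Assumption (H1) hold, let $b,\sigma$ be periodic, and let $\rho(s)<0$. Suppose that for every initial
condition, every $j\in\M$ and every nonempty open $O\subset\mathbb T^n$, some control and some $T>0$ give
$\mathbb P(X_T\in O,\alpha_T=j)>0$. Then there is $C'$ such that, for every periodic $f$ satisfying (H2)
and every $r>0$, the bound in Theorem \ref{thm:SMP} with $r_0=0$ satisfies $L\leq C'\|f\|$.
Moreover, there is a constant $c^*=c^*(f)$ with $|rv_r-c^*|\leq C'r\|f\|$, and the system
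$$
c^*=\frac12\operatorname{tr}(\sigma\sigma^\top D^2w_i)+H_*(x,i,\nabla w_i)+s(Qw)_i,\quad i\in\M,
$$
has a periodic Lipschitz viscosity solution.
\end{theorem}
\begin{proof}
We claim that $\osc v_r\leq C\|f\|$ with $C$ independent of $r$ and $f$. Otherwise, after scaling, there are
periodic costs $f^k$ and rates $r_k$ whose value functions satisfy $\osc v^k=1$, while $\|f^k\|\to0$.
By Theorem \ref{thm:SMP}, the $v^k$ are uniformly Lipschitz. So a subsequence of $v^k-\min v^k$ converges
uniformly to some $w$ with $\osc w=1$. Since $r_k|v^k|\leq\|f^k\|$, inequality \eqref{calm} gives
$$
v^k(x,i)\leq\E v^k(X_T,\alpha_T)+2T\|f^k\|
$$
for every control. Thus $w(x,i)\leq\E w(X_T,\alpha_T)$. Starting from a maximum point of $w$, the process
can therefore never charge the open set $\{w<\max w\}$. By accessibility this set is empty, which
contradicts $\osc w=1$. The claim and the bound on $L$ follow.

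Given $r,r'>0$, choose $c$ with $r'(\min v_r^\varepsilon+c)=r\max v_r^\varepsilon$. Then $v_r^\varepsilon+c$ is
a supersolution of \eqref{HJB} with rate $r'$. By comparison, and after letting $\varepsilon\to0$,
$$
r'\max v_{r'}\leq r\max v_r+r'\osc v_r\leq r\min v_r+C(r+r')\|f\|.
$$
Exchanging $r$ and $r'$ shows that $rv_r$ converges to a constant $c^*$ at the stated rate.
By the stability of viscosity solutions, any uniform limit point of $v_r-\min v_r$ as $r\to0$ solves
the ergodic system.
\end{proof}

\section{A production planning problem}\label{sec:PP}

Let $X_t\in\R^n$ be the inventory levels of $n$ products. The production rate $u_t$ lies in a compact
capacity set $U\subset\R^n$, and
\begin{equation}\label{inventory}
dX_t=\big(u_t+g(X_t,\alpha_t)\big)dt+\sigma(X_t,\alpha_t)dW_t.
\end{equation}
Here $g$ is the rate of natural growth or decay of the stock minus the demand rate.
We assume (H1) throughout this section, and costs are as in (H2).

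\subsection{One product: the exact range of discount rates}

Let $n=1$ and $\underline u=\min U<\overline u=\max U$. For $a\in\{\underline u,\overline u\}$, let
$$
I(x,a)=\{i\in\M:\ \sigma(x,i)=0,\ g(x,i)+a=0\}
$$
be the set of regimes in which the extreme production rate $a$ holds the inventory exactly at $x$.
When this set is nonempty, we call $x$ a critical level and form the matrix
$$
G(x,a)=\big(sq_{ij}+\delta_{ij}g_x(x,i)\big)_{i,j\in I(x,a)}.
$$
Its off-diagonal entries are nonnegative, so it has a real eigenvalue of largest real part, the Perron
eigenvalue. Let $\lambda(s)$ be the supremum of these eigenvalues over $(x,a)$, or $-\infty$ if there is no
critical level. We impose a compactness condition.

(H3) Either $g$ and $\sigma$ are periodic, or $\liminf_{|x|\to\infty}(|\sigma(x,i)|+|g(x,i)+a|)>0$ for all
$i\in\M$ and $a\in\{\underline u,\overline u\}$.

\begin{theorem}\label{thm:one}
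Let $n=1$ and $\underline u<\overline u$, let Assumptions (H1) and (H3) hold, and let $r,s>0$. The system
\eqref{inventory} is regular at $(r,s)$ if and only if $r>\lambda(s)$. If $r\leq\lambda(s)$, then for one
of the costs $f=\pm\tanh x$ the value function is not Lipschitz, and some optimal control does not
satisfy the maximum principle with any adjoint process, bounded or not.
\end{theorem}
\begin{proof}
\textbf{Sufficiency}. By Theorem \ref{thm:SMP}, it is enough to show that $\rho(s)\leq r'$ for every
$r'>\lambda(s)$. Fix $a$ and $x_0$. On $I(x_0,a)$, define
$$
w=\int_0^\infty e^{-r't}e^{tG(x_0,a)}\mathbf 1\,dt,
$$
so that $w>0$ and $G(x_0,a)w=r'w-\mathbf 1$. Give $w$ small positive values in the other regimes.
Since $I(x,a)\subset I(x_0,a)$ for $x$ near $x_0$, we have for such $x$
\begin{equation}\label{weights}
g_x(x,i)w_i+s(Qw)_i<r'w_i,\qquad i\in I(x,a).
\end{equation}
These inequalities are linear in $w$. By (H3) and a partition of unity, we obtain smooth positive
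functions $w_i^a(x)$, periodic or constant near infinity, that satisfy \eqref{weights} at every $x$.

Set $F^i(x,p)=p^2/w_i^a(x)^2$, with $a=\underline u$ for $p>0$ and $a=\overline u$ for $p<0$.
If $\chi(x,i,u,p)=0$ and $|p|=1$, then $i\in I(x,a)$ and $u=a$. At such a point $b=0$ and $\sigma=0$,
and the constraints $T_kF^i=0$ force $z=0$. Hence
$$
\gamma_{F^i}+s\kappa_{\mathbf F}=g_x(x,i)+s(Qw^a)_i/w_i^a<r'.
$$
By (H3) and continuity, $\gamma_{F^i}+s\kappa_{\mathbf F}<r'$ on $\{|p|=1,\chi\leq\delta\}$ for small $\delta$.

\textbf{Necessity}. The Perron eigenvalue does not increase on passing to a principal submatrix.
It is therefore upper semicontinuous in $x$, and by (H3) the supremum $\lambda(s)$ is attained at some
$(x_0,a)$. By symmetry we may assume that $a=\underline u$, and we take $f=\tanh x$. By the comparison
theorem for scalar SDEs, the control $u\equiv\underline u$ is optimal from every initial condition.

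Let $X$ be its state started from $(x_0,i)$, with $i\in I=I(x_0,a)$. Let $\Gamma>0$ be the derivative of
$X$ with respect to the initial point, so that $d\Gamma=\Gamma(g_x\,dt+\sigma_x\,dW)$ and $\Gamma_0=1$.
Until the time $\tau_I$ at which $\alpha$ leaves $I$, we have $X_t=x_0$. By the independence of $W$
and $\alpha$ and the Feynman--Kac formula,
$$
\E[\Gamma_t1_{\{t<\tau_I\}}]=(e^{tG(x_0,a)}\mathbf 1)_i.
$$
Pair this identity with a nonnegative left Perron eigenvector. Since $r\leq\lambda(s)$, we find $i\in I$ with
\begin{equation}\label{diverge}
\E\int_0^\infty e^{-rt}\Gamma_tf_x(X_t)dt=\infty.
\end{equation}
The difference quotients of $f(X_t)$ with respect to the initial point are nonnegative. By Fatou's lemma,
$v(\cdot,i)$ has an infinite derivative at $x_0$.

Suppose that an adjoint process $Y$ existed. Condition \eqref{minimum} gives $Y\geq0$. By It\^o's formula,
$$
e^{-rt}\Gamma_tY_t+\int_0^te^{-rt'}\Gamma_{t'}f_x(X_{t'})dt'
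$$
is a nonnegative local martingale, hence a supermartingale. Then \eqref{diverge} gives $Y_0=\infty$,
a contradiction.
\end{proof}

\begin{remark}\label{rmk:example}
Take $\sigma=0$, $U=[0,2]$, $q_{12}=q_{21}=1$, $g(x,1)=\tanh x$ and $g(x,2)=\tanh x-4$. The only critical
level is $x=0$, with $I(0,0)=\{1\}$. So $\lambda(s)=1-s$, and the system is regular exactly when $r+s>1$.
The discount condition of \cite{DLLZ} would ask for $r>2$. With $r=0.05$, the maximum principle holds for all
costs exactly when $s>0.95$. Since \eqref{nocommon} holds here, the lower bound on the speed in
Corollary \ref{cor:all} cannot be removed.
\end{remark}

\subsection{Several products: a rank condition}

Suppose now that the regime acts additively, through constant demand vectors $\theta(i)$ and constant
volatility matrices:
\begin{equation}\label{additive}
g(x,i)=g_0(x)-\theta(i),\qquad\sigma(x,i)=\sigma(i).
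\end{equation}
Let $\mathcal R$ be the linear span of the vectors $\theta(i)-\theta(j)$ and of the columns of all the $\sigma(i)$.

\begin{theorem}\label{thm:rank}
Consider \eqref{inventory} with \eqref{additive} and any nonempty compact $U\subset\R^n$.

{\rm(\romannumeral1)} If $\mathcal R=\R^n$, then for every $g_0$ satisfying (H1) there is $s_0$ such that the
system is regular at $(r,s)$ for all $r>0$ and $s\geq s_0$.

{\rm(\romannumeral2)} If $\mathcal R\neq\R^n$, there are $g_0$ and $f$ satisfying (H1)-(H2) such that,
for $r=1$ and every $s$, the value function is not Lipschitz and some optimal control has no bounded
adjoint process.
\end{theorem}
\begin{proof}
We have $h(x,j,p)-h(x,i,p)=\langle\theta(i)-\theta(j),p\rangle$. So $\mathcal R=\R^n$ implies
\eqref{nocommon}, which proves (\romannumeral1).

For (\romannumeral2), take a unit vector $e\perp\mathcal R$. The number
$c=\min_{u\in U}\langle u-\theta(i),e\rangle$ does not depend on $i$; let $u^*$ be a minimizer. Put
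$$
g_0(x)=(\tanh\langle x,e\rangle-c)e,\qquad f=\tanh\langle x,e\rangle.
$$
The process $y=\langle X,e\rangle$ satisfies $\dot y\geq\tanh y$, with equality under the constant
control $u^*$. So this control is optimal, and it gives $\sinh y_t=\exp(t)\sinh y_0$. For $r=1$, Fatou's
lemma shows that $v(y_0e,i)/y_0\to\infty$ as $y_0\downarrow0$, while $v(0,i)=0$.

Starting from $x=0$ we have $y\equiv0$, and \eqref{adjoint} says that $\langle Y_t,e\rangle+t$ is a local
martingale. If $Y$ were bounded, we would get $\E\langle Y_t,e\rangle=\langle Y_0,e\rangle-t$ for all $t$,
which is impossible.
\end{proof}

\subsection{Two regimes generically suffice}

Without Brownian noise, the rank condition needs at least $n+1$ regimes. With fewer regimes, common
characteristic directions may exist, but they are harmless if the dynamics moves away from them.
We make the following assumption.

(H4) We have $\sigma\equiv0$, and $g$ is smooth and periodic. The set $U$ is convex with nonempty interior.
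The function $h_U(p)=\min_{u\in U}\langle u,p\rangle$ is smooth for $p\neq0$, and its Hessian is negative
definite on $p^\perp$.

For example, $U$ may be a ball of any radius, however small. Put $\overline g=\sum_i\pi_ig(\cdot,i)$ and
$$
\overline h(x,p)=\sum_i\pi_ih(x,i,p)=\langle\overline g(x),p\rangle+h_U(p).
$$
Let $\mathcal X$ be the vector field of the averaged Hamiltonian system
\begin{equation}\label{flow}
\dot x=\overline g(x)+\nabla h_U(p),\qquad\dot p=-\overline g_x(x)^\top p.
\end{equation}
By homogeneity, it induces a smooth flow on the compact manifold
$\mathcal S=\mathbb T^n\times\{|p|=1\}$. The common characteristic set is
$$
\mathcal C=\{(x,p)\in\mathcal S:\ h(x,i,p)=0\text{ for all }i\in\M\}.
$$
We call $g$ \emph{nontrapping} if $\mathcal C$ contains no complete trajectory of this flow.
A sufficient condition, of H\"ormander type, is that the iterated Poisson brackets
$\mathcal X^kh(\cdot,i,\cdot)$, $k\geq0$, $i\in\M$, have no common zero on $\mathcal S$.

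\begin{lemma}\label{lem:generic}
Let $U$ be as in (H4) and let $m\geq2$. The nontrapping $g$ form an open and dense subset of
$C^\infty(\mathbb T^n;\R^n)^m$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

\begin{theorem}\label{thm:generic}
Let Assumption (H4) hold. Then
\begin{equation}\label{trapped}
\rho_\infty\leq\sup_\nu\int\langle\overline g_x(x)p,p\rangle\,d\nu,
\end{equation}
where $\nu$ ranges over the invariant probability measures of the flow that are carried by $\mathcal C$.
In particular, if $g$ is nontrapping, there is $s_0$ such that \eqref{inventory} is regular at $(r,s)$ for all
$r>0$ and $s\geq s_0$. For every $n\geq1$ and $m\geq2$, this holds for an open and dense set of $g$.
\end{theorem}
\begin{proof}
If $\mathcal C$ is empty, then \eqref{nocommon} holds and $\rho_\infty=-\infty$. Assume that it is nonempty.
If $\chi(x,i,u_i,p)=0$ for all $i$, then $(x,p)\in\mathcal C$ and each $u_i$ is the unique minimizer
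$\nabla h_U(p)$. By compactness, every periodic gauge $F=V^2$, with $V>0$, therefore gives
\begin{equation}\label{gaugebound}
\rho_\infty\leq\max_{\mathcal C}\,(-\mathcal X\log V).
\end{equation}

\emph{Step 1: a gauge without convexity.} For $\psi\in C^\infty(\mathcal S)$, extended to be homogeneous of
degree zero, let $V_0=|p|\exp\psi$. On $\mathcal S$ we have
$-\mathcal X\log V_0=\langle\overline g_xp,p\rangle-\mathcal X\psi$. The probability measures on $\mathcal C$
form a compact convex set $\mathcal P(\mathcal C)$, so the minimax theorem \cite{Sion} gives
$$
\inf_\psi\max_{\mathcal C}\,(-\mathcal X\log V_0)
=\sup_{\nu\in\mathcal P(\mathcal C)}\inf_\psi\int\big(\langle\overline g_xp,p\rangle-\mathcal X\psi\big)d\nu.
$$
The inner infimum is $-\infty$ unless $\int\mathcal X\psi\,d\nu=0$ for all $\psi$, that is, unless $\nu$
is invariant. So this quantity equals the right-hand side of \eqref{trapped}.

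\emph{Step 2: convexification.} Fix $\psi$. We construct a gauge $V^2$ with $V=V_0$ on $\{\overline h=0\}$.
By (H4), for large $K$ the function $V_1=V_0-K\overline h$ has a $p$-Hessian that is positive definite
on $p^\perp$. Let $V_2=c|p|$, where $c=\frac12\min_{\mathcal S}V_0$. Let $\varphi$ be the convolution of
$\max(t,1)$ with an even mollifier supported in $[-1,1]$. Then $\varphi$ is smooth and convex,
equals $1$ for $t\leq0$, and equals $t$ for $t\geq2$. Set
$$
V=V_2\,\varphi(V_1/V_2).
$$
The function $(a_1,a_2)\mapsto a_2\varphi(a_1/a_2)$ is convex on $\R\times(0,\infty)$. Its partial derivatives
$\varphi'(t)$ and $\varphi(t)-t\varphi'(t)$, where $t=a_1/a_2$, are nonnegative and never both zero.
Hence $V$ is positive and homogeneous of degree one, and $V_{pp}$ is positive semidefinite with kernel $\R p$.
Since $\langle V_p,p\rangle=V>0$, the matrix $(V^2)_{pp}=2V_pV_p^\top+2VV_{pp}$ is positive definite.
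So $V^2$ is a gauge.

On $\{\overline h=0\}$ we have $V_1=V_0\geq2V_2$, and thus $V=V_0$. This set contains $\mathcal C$ and is
invariant under \eqref{flow}. Therefore $\mathcal X\log V=\mathcal X\log V_0$ on $\mathcal C$, and
\eqref{trapped} follows from \eqref{gaugebound} and Step 1.

Finally, the support of an invariant measure consists of complete trajectories. So $\rho_\infty=-\infty$ when
$g$ is nontrapping, and we conclude by Corollary \ref{cor:all} and Lemma \ref{lem:generic}.
\end{proof}

\begin{remark}
The generic statement is false for $m=1$. Take $n=1$ and $U=[-\frac12,\frac12]$. Every periodic $g$ that is
$C^1$-close to $\sin x$ has a critical level near $\pi/6$ at which $g_x>\frac12$. By Theorem \ref{thm:one},
the maximum principle fails for all these $g$ and all $r\leq\frac12$. If a second regime is added, however
close to the first, then a generic pair is regular for all $r>0$ once the switching is fast enough.
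\end{remark}

\section{Concluding remarks}\label{sec:end}

We have shown that a Markov chain can supply the regularity that the infinite horizon maximum principle
usually draws from a large discount rate. For bounded smooth data and drift control, the discount
needs to dominate the growth of perturbations only in characteristic directions. At high switching speed
it needs to do so only in the directions common to all regimes.

Several questions remain open. First, we do not know whether $\rho(s)$ is the exact threshold when
$n\geq2$, and the speed $s_0$ in Theorem \ref{thm:generic} is not explicit. Second, the convexification
in that theorem uses the curvature of $U$. For general control sets, such as boxes, our generic result
needs $2n$ regimes. Third, we have not treated unbounded data or a controlled diffusion coefficient,
both of which are allowed in the sufficient principle of \cite{DLLZ}. A global maximum principle with
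controlled diffusion would seem to require a second order counterpart of Theorem \ref{thm:gradient}.

\appendix

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\begin{proof}
(\romannumeral1) We can write $H^\varepsilon(x,i,p)-H^\varepsilon(x,i,p')=\langle\beta,p-p'\rangle$ with
$|\beta|\leq\sup|b|$. So the difference of a subsolution and a supersolution is a subsolution of a linear
cooperative system with bounded coefficients. Subtracting a small multiple of $\log(1+|x|^2)$ and looking
at a maximum over $(x,i)$ proves the comparison principle. Since $|H^\varepsilon(x,i,0)|\leq\sup|f|$, the
constants $\pm\sup|f|/r$ are a supersolution and a subsolution.

The system is uniformly elliptic, and its nonlinearity has linear growth in the gradient. The Dirichlet
problem with zero data on a ball is therefore solvable, by the Leray--Schauder theorem and the linear
$W^{2,q}$ estimates \cite[Chapters 9 and 11]{GT}. The solutions are bounded by $\sup|f|/r$. Interior estimates
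on unit balls are uniform in the center, so we may let the radius tend to infinity. Interior Schauder
estimates \cite[Chapter 6]{GT} show that the limit is of class $C^3$, with bounded first and second derivatives.

(\romannumeral2) Take the product of $\Omega$ with a space carrying an $n$-dimensional Brownian motion $W'$.
For controls $(u,\zeta)$ on the product space, let $X^\varepsilon$ solve the equation of $X^{u,\zeta}$ with the
extra noise $\varepsilon\,dW'$. Gronwall's inequality gives
$$
\E\sup_{t\leq T}|X_t^\varepsilon-X_t^{u,\zeta}|^2\leq C_T\varepsilon^2.
$$
Since $f$ is bounded and Lipschitz, the infinite horizon costs of the two processes differ by $o(1)$ as
$\varepsilon\to0$, uniformly in the initial condition and the controls.

Put $L_\varepsilon=\sup|\nabla v^\varepsilon|$. It\^o's formula, \eqref{HJB} and \eqref{softmin} give
\begin{equation}\label{verify}
v^\varepsilon(x,i)\leq\E\Big[\int_0^Te^{-rt}\big(f(X_t^\varepsilon,\alpha_t,u_t)+L_\varepsilon|\zeta_t|\big)dt
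+e^{-rT}v^\varepsilon(X_T^\varepsilon,\alpha_T)\Big]+\frac{\varepsilon(1+L_\varepsilon)}r.
\end{equation}
Taking $\zeta=0$ and $T\to\infty$, we get $v^\varepsilon\leq v+o(1)$ uniformly.

For the reverse inequality, let $\widehat u(x,i)$ be a Borel minimizer of
$H(x,i,\cdot,\nabla v_i^\varepsilon(x))$ over $U_\varepsilon$. Its Hamiltonian is at most $H^\varepsilon$.
For $\eta>0$, use the control $u_t=\widehat u(X^\varepsilon_{k\eta},\alpha_{k\eta})$ on $[k\eta,(k+1)\eta)$,
with $\zeta=0$. The functions $b$, $f$ and $\nabla v^\varepsilon$ are bounded and Lipschitz in $x$, and the
chain jumps in a given interval with probability $O(\eta)$. So It\^o's formula gives
$$
\E\int_0^\infty e^{-rt}f(X_t^\varepsilon,\alpha_t,u_t)dt\leq v^\varepsilon(x,i)+C_\varepsilon\sqrt\eta.
$$
For almost every fixed path of $W'$, this control belongs to $\mathcal U_{ad}$. By Fubini's theorem, its cost in
\eqref{state} is at least $v(x,i)$. Letting $\eta\to0$, we get $v\leq v^\varepsilon+o(1)$ uniformly.
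Thus $v^\varepsilon\to v$ uniformly, $v$ is $L$-Lipschitz, and \eqref{calm} follows from \eqref{verify}.
\end{proof}

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

\begin{proof}
\textbf{Openness}. Suppose that $g^k\to g$ in $C^2$ and that each $g^k$ has a complete trajectory in its own
set $\mathcal C$. A subsequence of the initial points converges in $\mathcal S$. By continuous dependence, the
trajectory of $g$ through the limit point lies in the set $\mathcal C$ of $g$. So the trapping $g$ form a closed set.

\textbf{Density}. We use the following form of parametric transversality. Let $\Psi(y,P)\in\R^k$ be smooth,
where $y$ lies in a manifold of dimension less than $k$ and $P$ lies in a finite-dimensional vector space.
Suppose that $\Psi(y,\cdot)$ is affine and onto for each $y$. Then $\Psi(\cdot,P)$ has no zero for almost
every $P$. Indeed, $\Psi^{-1}(0)$ is a manifold of smaller dimension than the parameter space, so its
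projection to that space is null.

Let $\mathcal T$ be the space of $\R^n$-valued trigonometric polynomials of degree at most $2n$. Its elements
realize any value and first derivative at one point. They also realize any values at $2n$ distinct points
of $\mathbb T^n$, as one sees from products of the functions $\sum_l(1-\cos(x_l-a_l))$. For
$(P,P')\in\mathcal T^2$, add $P$ to every $g(\cdot,i)$. Then add $\pi_2P'$ to $g(\cdot,1)$ and subtract
$\pi_1P'$ from $g(\cdot,2)$. The averaged field becomes $\overline g+P$, so the flow does not depend on $P'$.
On the new set $\mathcal C$ we have $\langle\Delta(x),p\rangle=0$, where
$$
\Delta=g(\cdot,1)-g(\cdot,2)+(\pi_1+\pi_2)P'.
$$
Let $(x(t),p(t))$ be a complete trajectory in $\mathcal C$. There are two cases.

\emph{Case 1: $x(t)$ is constant.} Then $\nabla h_U(p(t))$ is constant. The map $\nabla h_U$ is injective on the
unit sphere. Indeed, if it agreed at two unit vectors $p\neq p'$, then $h_U$ would be affine on the segment
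between them. This contradicts the Hessian condition in (H4) if $p'\neq-p$, and it gives $U$ zero width
if $p'=-p$. So the direction of $p(t)$ is constant. For some $(x,p,\ell)\in\mathcal S\times\R$ we then have
$$
(\overline g+P)(x)+\nabla h_U(p)=0,\qquad(\overline g+P)_x(x)^\top p=\ell p,\qquad\langle\Delta(x),p\rangle=0.
$$
These are $2n+1$ equations on a manifold of dimension $2n$, and they are affine and onto in $(P,P')$.
So this case occurs only for a null set of $(P,P')$.

\emph{Case 2: $x(t)$ is not constant.} Then there are rational times $t_1,\ldots,t_{2n}$ at which the points
$x(t_k)$ are distinct. Fix $P$ and these times. The initial points for which the $x(t_k)$ are distinct form
an open subset of $\mathcal S$, which has dimension $2n-1$. On this subset, the $2n$ equations
$$
\langle\Delta(x(t_k)),p(t_k)\rangle=0,\qquad k=1,\ldots,2n,
$$
are affine and onto in $P'$. There are countably many choices of times. So for each $P$, this case occurs only
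for a null set of $P'$.

The set of $(P,P')$ for which the perturbed field is trapping is closed, hence measurable. By the two cases
and Fubini's theorem, it is null. Thus there are arbitrarily small nontrapping perturbations of $g$.
\end{proof}

\end{document}
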